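# A Short Proof that Calibrated Forecasting Reduces to Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why is a forecaster who faces a calibration test limited to the value of a static persuasion problem? We give a short proof of this theorem of Jain and Perchet, for finitely many states and actions and a stationary ergodic process with finitely many one-step conditional distributions. Linear programming duality bounds the forecaster's payoff by the persuasion value plus a multiple of her calibration error. Applying the bound at her last passed test covers all strategies, provided the error margins vanish and punishment pays no more than any other outcome. Repeating a finite optimal signaling policy attains the value, provided it fails the test in a vanishing fraction of periods. These hypotheses are implied by those of the current version of the theorem. Two examples show that those of an earlier version, read literally, do not suffice.

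**Keywords:** calibration, Bayesian persuasion, duality, ergodic processes.

**JEL Codes:** C72, C73.

## 1 Introduction

An analyst who profits from her client's decisions has a reason to slant her forecasts. The client can respond by comparing past forecasts with outcomes and ignoring her whenever the two disagree. Jain and Perchet [2026] determine what the analyst can earn against such a client when outcomes follow a stationary ergodic process with finitely many conditional distributions. She earns the value of a persuasion problem whose prior is the long-run distribution of her honest forecasts. This is Theorem 1 of their October 2026 revision and Theorem 9 of an earlier version.

Their proof first characterizes the limit distributions of calibrated forecasts as mean-preserving contractions. It obtains a finite optimal policy from the extreme points of the set of contractions. The revision then estimates how much the sender can gain in the periods she passes by failing in others, and chooses a punishment large enough to offset this gain.[^1]

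We replace these steps with two observations. First, the dual of the static problem yields an inequality that holds in every period, whatever the forecast. Its sum bounds the payoff by the persuasion value, a martingale, and a multiple of the calibration error. The same linear program supplies the finite optimal policy. Second, failures need no estimate. At the last period in which the sender passes, her entire record is nearly calibrated, failed periods included. After that period she is only punished.

The proof takes no limits of forecast distributions and uses only textbook results. It covers both the pathwise payoff criterion of the earlier version and the expected criterion of the revision. It also lowers the required punishment to the level of the sender's worst stage payoff. We need the condition on error margins that the revision imposes, but for one strategy only. Appendix B shows that the weaker condition in the earlier version cannot replace it.

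[^1]: Our comparison with the revision rests on the account of the proof in its Sections 3.1 and 3.2. We know of no proof other than those in the two versions.

### 1.1 Related Literature

**Calibration and persuasion:** The model, the theorem and the optimal strategy are due to Jain and Perchet. Our attainment step is essentially theirs. So is the use of a two-sided extension in Lemma 3, although we avoid Maker's ergodic theorem. Guo and Shmaya [2021] obtain the commitment payoff in a static model with costly miscalibration. Closest to our inequality is Feng and Tang [2025], who study a static problem with a binary outcome and a budget for calibration error, and price that budget by duality.

**Duality in information design:** The reduction to action recommendations is the revelation principle of Kamenica and Gentzkow [2011]. Adding weighted incentive constraints to a payoff is the idea behind virtual utility [Myerson, 1991]. The convex function in Lemma 2 is a price function in the sense of Dworczak and Martini [2019] and Dworczak and Kolotilin [2024]. That lemma is therefore not new, but we prove it in full.

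**Learning in games:** Foster and Vohra [1997] showed that best responses to calibrated forecasts satisfy obedience constraints in the long run. Our first step is a dual form of their argument. Our second is an instance of the familiar last-exit device.

### 1.2 Organization

Section 2 sets out the model. Section 3 treats the static problem and proves the theorem. Section 4 concludes. Appendix A proves the ergodic lemma, and Appendix B examines the assumptions.

## 2 Model

The sets of states $\Omega$ and actions $A$ are finite. The states $(\omega_t)_{t\ge1}$ follow a stationary ergodic law $\mu$, known to the sender. As in both versions of the theorem, the conditionals
$$p_t=\mu(\omega_t=\cdot\mid\omega_1,\dots,\omega_{t-1})$$
take values in a finite set $D\subset\Delta\Omega$.

In period $t$ the sender announces a forecast $f_t\in\Delta\Omega$, which may be random and may depend on all past forecasts and states. Then $\omega_t$ is drawn and observed. Given the past play and $f_t$, its distribution is $p_t$.

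Write $u_a=u_S(\cdot,a)$ and $v_a=u_R(\cdot,a)$ for the sender's and the receiver's payoff vectors in $\mathbb R^\Omega$. The receiver's response $\hat a(f)$ maximizes $v_a\cdot f$. Ties are broken in the sender's favor, and then by a fixed order. The sender's indirect utility is $\hat u_S(f)=u_{\hat a(f)}\cdot f$. Her payoff in period $t$, if her forecast is followed, is
$$g_t=u_S(\omega_t,\hat a(f_t)).$$

**Calibration test:** Let $\delta_\omega$ be the point mass at $\omega$ and $\|\cdot\|$ the Euclidean norm. The calibration error is
$$K_T=\frac1T\sum_f\Big\|\sum_{t\le T:\,f_t=f}(\delta_{\omega_t}-f)\Big\|,\tag{1}$$
where $f$ ranges over the forecasts used up to $T$. A strategy is *calibrated* if $K_T\to0$ almost surely. The receiver fixes error margins $(\epsilon_T)_{T\ge1}$, and we set $K_0=\epsilon_0=0$.

**Pass:** If $K_{t-1}\le\epsilon_{t-1}$, the sender passes in period $t$ and receives $r_t=g_t$.

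**Fail:** Otherwise she receives $r_t=-c$. Let $N_T$ count the failed periods up to $T$.

The *pathwise* criterion evaluates a strategy by $\liminf_T\frac1T\sum_{t\le T}r_t$. The *expected* criterion uses $\liminf_T\frac1T\sum_{t\le T}\mathbb E[r_t]$.

**Assumption 1** *The margins satisfy $\epsilon_T\to0$, and $-c\le u_S(\omega,a)$ for all $\omega$ and $a$.*

The second condition says that punishment is the sender's least preferred outcome, which is how the earlier version describes it. It is weaker than the revision's requirement $c>(1+\sqrt2)\max_a\|u_a\|$.

## 3 Main Results

Besides linear programming duality, we use three standard facts.

- **Strong law:** averages of uniformly bounded martingale differences tend to zero almost surely.
- **Martingale convergence:** a bounded martingale converges almost surely.
- **Birkhoff's theorem:** along a stationary ergodic process, time averages of a bounded measurable function converge almost surely to its expectation.

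### 3.1 Persuasion problem

Fix a prior $P$ on $D$. A *finite policy* is a map $\pi:D\to\Delta F_0$, with $F_0\subset\Delta\Omega$ finite, under which each forecast equals the posterior mean it induces:
$$\sum_pP(p)\pi(f\mid p)\,p=Q(f)\,f\quad\text{for all }f\in F_0,\qquad\text{where }Q(f)=\sum_pP(p)\pi(f\mid p).\tag{2}$$
The resulting distributions $Q$ are the simple mean-preserving contractions of $P$. Let $G(P)$ be the set of their weak limits, and define
$$Per(P,\hat u_S)=\sup_{Q\in G(P)}\mathbb E_Q[\hat u_S].$$

**Lemma 2** *Some finite policy attains $Per(P,\hat u_S)$. Moreover, there are vectors $y_a\in\mathbb R^\Omega$, $a\in A$, such that, with $\phi(p)=\max_a(u_a+y_a)\cdot p$,*
$$y_{\hat a(f)}\cdot f\ge0\quad\text{for all }f\in\Delta\Omega,\qquad\qquad\mathbb E_P[\phi]=Per(P,\hat u_S).\tag{3}$$

**Proof.** Consider the linear program
$$\max_{x\ge0}\ \sum_{p,a}x(p,a)\,u_a\cdot p\quad\text{s.t.}\quad\sum_ax(p,a)=P(p)\ \ \forall p,\qquad\sum_px(p,a)\,(v_a-v_b)\cdot p\ge0\ \ \forall a,b.$$
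It is bounded, and $x(p,\hat a(p))=P(p)$ is feasible. Call its value $W$. Let $\alpha_{ab}\ge0$ be optimal multipliers for the inequality constraints, and put $y_a=\sum_b\alpha_{ab}(v_a-v_b)$. Strong duality gives
$$W=\sum_pP(p)\max_a(u_a+y_a)\cdot p=\mathbb E_P[\phi].$$
Since $\hat a(f)$ is a best response to $f$, we have $y_{\hat a(f)}\cdot f\ge0$, and hence $\hat u_S\le\phi$.

The function $\phi$ is convex and continuous. By (2) and Jensen's inequality, $\mathbb E_Q[\phi]\le\mathbb E_P[\phi]$ for every simple contraction $Q$, and continuity extends this to $G(P)$. Thus $Per(P,\hat u_S)\le W$.

Conversely, take an optimal $x$. For each $a$ with $m_a=\sum_px(p,a)>0$, let $q_a=\sum_px(p,a)\,p/m_a$. Define a policy that, given $p$, draws $a$ with probability $x(p,a)/P(p)$ and announces $q_a$. (If $P(p)=0$, it announces any one of the $q_a$.) This policy satisfies (2). The constraints make $a$ a best response to $q_a$, so the tie-breaking rule gives $\hat u_S(q_a)\ge u_a\cdot q_a$. The policy therefore earns at least $\sum_am_a\,u_a\cdot q_a=W$. ∎

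### 3.2 Optimal Forecasting Strategy

The prior is supplied by the following lemma, proved in Appendix A.

**Lemma 3** *There is a nonrandom $C_\mu\in\Delta D$ such that, almost surely, $\frac1T\sum_{t\le T}\mathbf 1_{\{p_t=p\}}\to C_\mu(p)$ for every $p\in D$.*

Let $V=Per(C_\mu,\hat u_S)$. Let $\pi^*$ be any finite policy that attains $V$, and $Q^*$ its distribution of forecasts. Let $\sigma^*$ be the strategy that draws $f_t$ from $\pi^*(\cdot\mid p_t)$ in every period.

**Theorem 4** (Jain and Perchet) *In the model of Section 2, the following hold.*

*(a) Every calibrated strategy satisfies $\limsup_T\frac1T\sum_{t\le T}g_t\le V$ almost surely. The strategy $\sigma^*$ is calibrated, and under it $\frac1T\sum_{t\le T}g_t\to V$ almost surely.*

*(b) Under Assumption 1, every strategy satisfies*
$$\limsup_T\frac1T\sum_{t\le T}r_t\le V\quad\text{almost surely},\qquad\qquad\limsup_T\frac1T\sum_{t\le T}\mathbb E[r_t]\le V.$$
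*If also $N_T/T\to0$ under $\sigma^*$ almost surely (respectively, in expectation), then $\sigma^*$ earns $V$ and is optimal for the pathwise (respectively, expected) criterion.*

Part (a) solves the problem with calibration as a constraint, and needs no condition on $c$ or the margins. Part (b) solves the game with punishments. The revision assumes that every calibrated strategy given by a fixed finite rule has $\mathbb E[N_T]/T\to0$. By (a), this applies to $\sigma^*$, so (b) contains Theorem 1 of the revision.

**Proof.** Take $y_a$ and $\phi$ from Lemma 2 with $P=C_\mu$, and let $\Lambda=\max_a\|y_a\|$.

*Step 1: payoff is bounded by calibration error.* Fix any strategy and write $a=\hat a(f_t)$. Then
$$g_t=(u_a+y_a)\cdot p_t+\underbrace{(u_a+y_a)\cdot(\delta_{\omega_t}-p_t)}_{\xi_t}+y_a\cdot(f_t-\delta_{\omega_t})-y_a\cdot f_t.$$
The first term is at most $\phi(p_t)$, and $y_a\cdot f_t\ge0$ by (3). Hence
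$$g_t\le\phi(p_t)+\xi_t+y_{\hat a(f_t)}\cdot(f_t-\delta_{\omega_t}).$$
Sum over $t\le T$, group the last terms by forecast, and apply Cauchy–Schwarz and (1):
$$\sum_{t\le T}(g_t-V)\le\Lambda\,TK_T+\rho_T,\qquad\text{where }\rho_T=\sum_{t\le T}\big(\phi(p_t)-V+\xi_t\big).\tag{4}$$
By Lemma 3 and (3), the average of $\phi(p_t)$ tends to $V$. The $\xi_t$ are bounded and have mean zero given the past play and $f_t$, so their average tends to zero. Thus $\rho_T=o(T)$ almost surely, and (4) gives the upper bound in (a).

*Step 2: the last passed test.* Given $T$, let $s\le T$ be the last period in which the sender passes. It exists because she passes in period 1. Assumption 1 gives $-c\le V$ and $r_t\le g_t$. Since every period in $(s,T]$ pays $-c$,
$$\sum_{t\le T}(r_t-V)\le\sum_{t\le s}(g_t-V)\le\Lambda\,sK_s+\rho_s\le\Lambda\big((s-1)\epsilon_{s-1}+\sqrt2\big)+\rho_s.$$
The last inequality holds because $K_{s-1}\le\epsilon_{s-1}$ and period $s$ adds a vector of norm at most $\sqrt2$ to one of the inner sums in (1).

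Call the right side $b_s$. Almost surely $b_n=o(n)$, and therefore $b_s\le\max_{n\le T}|b_n|=o(T)$. This is the pathwise bound in (b). Payoffs are bounded, so Fatou's lemma gives the bound in expectation.

*Step 3: attainment.* Under $\sigma^*$, the probability that $(f_t,\omega_t)=(f,\omega)$ given the past play is $\pi^*(f\mid p_t)\,p_t(\omega)$. By the strong law, Lemma 3 and (2), almost surely
$$\frac1T\sum_{t\le T}\mathbf 1_{\{f_t=f,\ \omega_t=\omega\}}\ \longrightarrow\ \sum_pC_\mu(p)\,\pi^*(f\mid p)\,p(\omega)=Q^*(f)\,f(\omega).$$
Summing over $\omega$, the frequency of $f$ tends to $Q^*(f)$. So each of the finitely many terms of $K_T$ tends to $\|Q^*(f)f-Q^*(f)f\|=0$, and the average of $g_t$ tends to $\sum_fQ^*(f)\,\hat u_S(f)=V$. This completes (a).

Finally, $\sum_{t\le T}|r_t-g_t|$ is at most a constant times $N_T$, which completes (b). ∎

The revision also shows that optimal strategies rarely fail. This follows at once when $\epsilon_T\to0$ and $\gamma=c+\min u_S>0$. Replacing the punishment payoff $-c$ by $\min u_S$ preserves Assumption 1 and raises the total payoff by $\gamma N_T$. By (b), a strategy that earns $V$ must then have $N_T/T\to0$, almost surely or in expectation according to the criterion.

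## 4 Conclusion and Future Work

The upper bound in the theorem comes from the single inequality (4), evaluated at the last passed test. We have not reproved Jain and Perchet's characterization of limit forecast distributions, which the theorem turns out not to need.

Inequality (4) also shows that a sender whose forecasts are always followed, and whose limiting calibration error is at most $\epsilon$, earns at most $V+\Lambda\epsilon$. The finiteness of $A$ and $D$ is what makes the dual a finite program. We leave open how far the argument extends without it.

## References

Piotr Dworczak and Anton Kolotilin. The persuasion duality. *Theoretical Economics*, 19:1701–1755, 2024.

Piotr Dworczak and Giorgio Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 127(5):1993–2048, 2019.

Yiding Feng and Wei Tang. Persuasive calibration. arXiv:2504.03211, 2025.

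Dean P. Foster and Rakesh V. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21:40–55, 1997.

Yingni Guo and Eran Shmaya. Costly miscalibration. *Theoretical Economics*, 16:477–506, 2021.

Atulya Jain and Vianney Perchet. Calibrated forecasting and persuasion. Earlier version, in which the main result is Theorem 9.

Atulya Jain and Vianney Perchet. Calibrated forecasting and persuasion. arXiv:2406.15680, revision dated October 30, 2026. Extended abstract in EC'24.

Emir Kamenica and Matthew Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

Roger B. Myerson. *Game Theory: Analysis of Conflict*. Harvard University Press, 1991.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Take the two-sided extension $(\omega_t)_{t\in\mathbb Z}$ of the process, which is again stationary and ergodic, and let $\theta$ be the shift. Put
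$$z_k=\mu(\omega_0=\cdot\mid\omega_{-k},\dots,\omega_{-1}),\qquad k\ge0.$$
By stationarity, $p_t=z_{t-1}\circ\theta^t$, so $z_k\in D$ almost surely. The bounded martingale $(z_k)$ converges to some $z$. Since $D$ is finite, there is an almost surely finite $\kappa$ such that $z_k=z$ for all $k\ge\kappa$.

Fix $k$. For $t>k$, we have $p_t=z\circ\theta^t$ unless $\kappa\circ\theta^t>k$. By Birkhoff's theorem, these exceptional periods have frequency $\mu(\kappa>k)$, which tends to zero as $k\to\infty$. So $p_t=z\circ\theta^t$ outside a set of periods of frequency zero. By Birkhoff's theorem again, $z\circ\theta^t$ equals $p$ with frequency $C_\mu(p):=\mu(z=p)$. ∎

## B The Assumptions

**Suitable margins exist.** Under $\sigma^*$ we have $K_T\to0$ almost surely. Choose $n_1<n_2<\cdots$ with $\mathbb P(\sup_{T\ge n_k}K_T>1/k)\le2^{-k}$, and set $\epsilon_T=1/k$ for $n_k\le T<n_{k+1}$. By the Borel–Cantelli lemma, $\sigma^*$ fails only finitely often, almost surely. Any larger vanishing sequence also works.

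**Timing.** The earlier version can be read as testing $K_t\le\epsilon_t$ in period $t$. Theorem 4 holds under that timing too. In Step 2, use $K_s\le\epsilon_s$ directly, and note that $\sum_{t\le T}(r_t-V)\le0$ if no period is passed.

The next two examples show that Assumptions 3 and 4 of the earlier version, read literally, do not imply the theorem for the game with punishments. Both assumptions were changed in the revision.

**Example 5 (margins).** The earlier Assumption 3 asks only that the margins vanish and that an honest sender fail finitely often.

Let $\Omega=\mathbb Z/4\mathbb Z$, let $\omega_1$ have the uniform distribution $e$, and let $\omega_{t+1}=\omega_t+1$. The receiver either guesses the state, earning 1 if right and 0 otherwise, or abstains, earning $1/4$. The sender earns 1 if he abstains and 0 otherwise. He abstains only at the forecast $e$. Since $e$ is the mean of $C_\mu$, we have $V=1$.

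Take $c=5$ and $\epsilon_T=0.9/T$. An honest sender has $TK_T=\|\delta_{\omega_1}-e\|=\sqrt3/2<0.9$, so she never fails.

Now consider any strategy. After the 2nd, 6th, 10th, … announcement of $e$, all four coordinates of $\sum_{t\le T:\,f_t=e}(\delta_{\omega_t}-e)$ are odd multiples of $1/2$. Then $TK_T\ge1$, and the resulting test is failed. So $n$ announcements of $e$ by a given period cause at least $n/4-2$ failures by that period. The total payoff is thus at most $n-5(n/4-2)\le10$. No strategy earns more than 0 in the long run, although $V=1$.

**Example 6 (punishment).** The earlier Assumption 4 asks only that
$$c\ge\max_{p,a}\big(u_a\cdot p-\hat u_S(p)\big).$$
Let the states be fair coin tosses, $u_S\equiv-2$ and $c=1$. This condition holds, and $V=-2$. A sender who always forecasts heads with certainty eventually fails forever, and earns $-1>V$. In particular, the bound on $c$ in Assumption 1 cannot be lowered in general.
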